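# How far can the Component-Averaged Dykstra algorithm overshoot?

Claude

*Autonomous unpublished manuscript*

## Abstract

ProjNet enforces constraints in graph neural networks with the Component-Averaged Dykstra (CAD) algorithm, stopped at the first iterate that is feasible up to a tolerance. This rule rests on a conjecture that the distance from the input to the iterates increases. We disprove the conjecture with three half-planes, on which the rule returns a wrong point however small the tolerance. If the input is at least 1000 diameters away from a full-dimensional bounded polytope in dimension at least two, redundant inequalities can steer the output, for all small tolerances, arbitrarily close to any point of the polytope. We then show that the conjectured distance bound nearly holds. For any closed convex sets with a common point, no CAD iterate is farther from the input than 1.05 times the distance to their intersection. The standard constant is 2, and 1.05 cannot be replaced by 1.0015. Finally, we bound the overshoot in squared distance by the undershoot of the first iterate, with a constant that is optimal over convex sets.

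## 1 Introduction

A projection layer must decide when to stop iterating. Rashwan, Briggs, Budd and Kreusser [1] proved that the CAD algorithm, which combines Dykstra's method [2] with component averaging [3], converges to the projection after a diagonal rescaling. Their implementation stops once the constraints hold up to a tolerance. To justify this, they observe numerically that the distance from the input to the iterates increases, assume that it always does, and leave the analysis open [1, Appendix C.1]. Under this assumption no iterate is farther from the input than the projection, so a feasible iterate is the projection.

Stopping the *cyclic* Dykstra algorithm is known to be delicate. Birgin and Raydan [4] showed that tests on successive iterates can fail, and proposed tests that use the correction terms. Bauschke, Burachik, Herman and Kaya [5] exhibit arbitrarily long stalls, and a first sweep that ends at a wrong feasible point. These examples do not settle the question for CAD, which treats all constraints simultaneously. In particular, we show that a feasible CAD iterate is always correct for two half-spaces.

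Dykstra-type methods perform dual ascent [6, 7], and the parallel version is a method of multipliers [8]. Dual ascent keeps every iterate within twice the optimal distance of the input. For dual gradient methods started at zero, *averaged* primal iterates never exceed the optimal value, while the usual bounds for the last iterate involve the size of a dual solution [9, 10]. We know of no earlier last-iterate bound with a universal constant below 2.

Our upper bounds combine inequalities between pairs of iterates, as in performance estimation [11, 12]. They also use the classical decrease of step lengths in the proximal point method [13]. One of our examples is related to the spiralling convex gradient curves of [14].

### 1.1 Contributions

1. We disprove the monotonicity conjecture with three half-planes, on an unbounded sector of inputs. Three is the smallest number of half-spaces for which a feasible iterate can be wrong.
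2. For a full-dimensional bounded polytope in dimension at least two and a sufficiently distant input, we show that the description of the polytope can steer the output arbitrarily close to any of its points.
3. We prove that CAD overshoots the optimal distance by at most 5%, for all closed convex sets with a common point and all sparsity patterns. An overshoot above 0.15% occurs.
4. We bound the overshoot in terms of the first iterate, and show with two polytopes that the constant is optimal.

### 1.2 Overview

Section 2 recalls the algorithm and Section 3 states our results. Section 4 gives an exactly computed run, and Section 5 concludes. The theorems are proved in Appendix A.

## 2 The CAD algorithm and its stopping rule

### 2.1 Preliminaries

**Constraint sets.** Let $C=\bigcap_{i=1}^m C_i\subset\mathbb R^n$ be non-empty. Each $C_i$ is closed and convex and involves only the variables in $N_i$. Let $l_j\ge1$ count the sets $N_i$ that contain $j$. For an input $x$, write $x^*=P_C(x)$ and $d=\|x-x^*\|$.

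**The iteration.** Define $B:\mathbb R^n\to\prod_i\mathbb R^{N_i}$ by $(By)_{ij}=y_j/\sqrt{l_j}$. This map is an isometry. Let $K$ be the product of the correspondingly rescaled sets $C_i$, so that $y\in C$ if and only if $By\in K$. The rescaled CAD algorithm of [1], written in the original coordinates, starts from $x_0=x$ and $p_0=0$ and computes
$$
z_k=P_K(Bx_{k-1}+p_{k-1}),\qquad p_k=Bx_{k-1}+p_{k-1}-z_k,\qquad x_k=B^Tz_k. \tag{2.1}
$$
By [1, Theorem 1], $x_k\to x^*$.

**Linear constraints.** Suppose that $C=\{y:Ay\le b\}$ and that $N_i$ is the support of the non-zero row $A_i$. The $i$-th block of $p_k$ is then a multiple $\lambda_{k,i}$ of the rescaled row, and (2.1) becomes
$$
x_k=x-A^T\lambda_k,\qquad \lambda_{k+1,i}=\big[\lambda_{k,i}+\omega_i(A_ix_k-b_i)\big]_+,\qquad \omega_i=\Big(\sum_jl_jA_{ij}^2\Big)^{-1}, \tag{2.2}
$$
with $\lambda_0=0$. We call a multiplier *truncated* in a step if the expression in brackets is negative.

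### 2.2 The stopping rule

Given $\epsilon\ge0$, the *feasibility rule* returns the first $x_k$ with $\max_i(A_ix_k-b_i)\le\epsilon$. Normalising the rows, as in [1, Algorithm 1], leaves the iterates unchanged and only rescales the tolerances. The *monotonicity conjecture* states that $\|x_k-x\|$ increases with $k$. It implies that $\|x_k-x\|\le d$ for all $k$.

## 3 Analysis of the stopping rule

### 3.1 A counterexample

One bounded variable and one further inequality suffice.

**Theorem 1.** *Let $C=\{(s,u):3u-s\le0,\ s\le0,\ -s\le6\}$, and let*
$$x=R(-1,3)+\theta(1,0),\qquad R\ge120,\quad 0\le\theta\le R/8.$$
*Then $x^*=0$ and some CAD iterate lies in the interior of $C$, so $\|x_k-x\|$ is not monotone. For every $\epsilon\in[0,1]$, the feasibility rule returns a point at distance more than $1$ from $x^*$.*

We prove Theorem 1 in Appendix A.1. The input violates the lower bound on $s$, and the first step crosses the upper bound. Both bounds therefore acquire large multipliers. While these drain, the iterates approach the midpoint $(-3,-1)$ of an edge, although the projection is an endpoint. When the multiplier of the lower bound reaches zero, the iterates enter the interior.

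Mixed signs among the inner products of the rows are necessary, as we show in Appendix A.2.

**Proposition 1.** *For linear constraints, suppose that the numbers $\langle A_i,A_j\rangle$ with $i\ne j$ are all non-negative or all non-positive. Then every feasible iterate equals $x^*$. This applies whenever $m\le2$.*

### 3.2 Steering the output

**Theorem 2.** *Let $n\ge2$, let $C=\{y:Ay\le b\}\subset\mathbb R^n$ be bounded with non-empty interior, and suppose that $d\ge1000\operatorname{diam}C$. For every $y\in C$ and $\delta>0$, finitely many redundant inequalities can be appended so that, for all sufficiently small $\epsilon\ge0$, the feasibility rule returns a point of $C$ within $\delta$ of $y$.*

The proof is in Appendix A.3. For example, the output can be arbitrarily close to the point of $C$ *farthest* from the input.

### 3.3 A universal bound on the overshoot

Theorem 2 needs a distant input, and some such restriction is necessary.

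**Theorem 3.** *For closed convex sets with $C\neq\emptyset$, every CAD iterate satisfies*
$$
\langle x_k-x,\;y-x\rangle\ \ge\ \tfrac{20}{21}\,\|x_k-x\|^2\qquad\text{for all }y\in C. \tag{3.1}
$$
*Consequently,*
$$
\|x_k-x\|\le\tfrac{21}{20}\,d,\qquad \|x_k-x^*\|^2\le\tfrac1{20}\,d^2+d\operatorname{dist}(x_k,C).
$$
*If $d>0$ and $x_k\in C$, the angle $\phi$ between $x-x_k$ and $x-x^*$ satisfies $\sin\phi\le1/\sqrt{21}$.*

The proof, in Appendix A.4, uses only that $B$ is an isometry and that $K$ is closed and convex. It therefore covers the simultaneous Dykstra algorithm with any fixed positive weights summing to one.

The angle bound controls the surrogate Jacobian of [1], which is the orthogonal projector onto $(x-x^*)^\perp$. Computing it from a feasible iterate changes it by at most $1/\sqrt{21}$ in operator norm.

### 3.4 A sharp bound in terms of the first iterate

**Theorem 4.** *For closed convex sets with $C\ne\emptyset$ and every $k\ge1$,*
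$$
\|x_k-x\|^2-d^2\ \le\ d^2-\|x_1-x\|^2. \tag{3.2}
$$
*The constant is optimal. For all $\eta\in(0,1)$ and $L\in\mathbb N$, there are two polytopes $C_1,C_2\subset\mathbb R^3$, with $N_1=N_2=\{1,2,3\}$, and an input for which $L$ consecutive iterates coincide, lie in $C$, and satisfy*
$$\|x_k-x\|^2-d^2\ \ge\ (1-\eta)\big(d^2-\|x_1-x\|^2\big)>0.$$

We prove Theorem 4 in Appendix A.5. It shows that, for general convex sets, waiting until a feasible iterate has stopped moving for a fixed number of steps does not repair the rule.

## 4 Numerical results

### 4.1 An exact run

Take the constraints of Theorem 1 and the smaller input $x=(-45,135)$. Then $x^*=0$, $d^2=20250$ and $\omega=(\frac1{12},\frac13,\frac13)$. The table follows from (2.2). Only its last column is rounded.

| $k$ | $\lambda_k$ | $x_k=(s,u)$ | $3u-s$ | $\Vert x_k-x\Vert^2-d^2$ |
|---|---|---|---|---|
| 1 | $(75/2,\ 0,\ 13)$ | $(11/2,\ 45/2)$ | $62$ | $-5043.5$ |
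| 2 | $(128/3,\ 11/6,\ 55/6)$ | $(5,\ 7)$ | $16$ | $-1366$ |
| 3 | $(44,\ 7/2,\ 11/2)$ | $(1,\ 3)$ | $8$ | $-710$ |
| 4 | $(134/3,\ 23/6,\ 19/6)$ | $(-1,\ 1)$ | $4$ | $-358$ |
| 5 | $(45,\ 7/2,\ 3/2)$ | $(-2,\ 0)$ | $2$ | $-176$ |
| 6 | $(271/6,\ 17/6,\ 1/6)$ | $(-5/2,\ -1/2)$ | $1$ | $-83.5$ |
| 7 | $(181/4,\ 2,\ 0)$ | $(-7/4,\ -3/4)$ | $-1/2$ | $48.6$ |
| 8 | $(1085/24,\ 17/12,\ 0)$ | $(-29/24,\ -5/8)$ | $-2/3$ | $61.9$ |
| 9 | $(3251/72,\ 73/72,\ 0)$ | $(-31/36,\ -11/24)$ | $-37/72$ | $47.2$ |

For every $\epsilon<1$, the rule returns the interior point $x_7$. The distance to the input decreases between steps 8 and 9.

### 4.2 Discussion

Let $\kappa$ be the supremum of $\|x_k-x\|/d$ over all instances with $d>0$ and all $k$. Row 8 and Theorem 3 give
$$1.0015<\kappa\le1.05.$$
Similarly, row 7 and Theorem 3 place the worst relative error $\|x_k-x^*\|/d$ of a feasible iterate between $0.013$ and $0.224$.

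The simultaneous updates are essential for Theorem 3. For $m\ge3$, consider the classical spiral
$$y_j=\cos^j(\pi/m)\big(\cos(j\pi/m),\sin(j\pi/m)\big)$$
and the half-planes $C_j=\{y:\langle y_{j-1}-y_j,y\rangle\le0\}$ for $1\le j\le m$. Since $y_{j-1}-y_j\perp y_j$, the first cyclic Dykstra sweep from $y_0$ ends at $y_m=(-\cos^m(\pi/m),0)$. This point is feasible because every normal has a non-negative first coordinate. Here $d\le1$, while $\|y_m-y_0\|\to2$ as $m\to\infty$. The standard constant 2 is therefore optimal for the cyclic algorithm.

## 5 Conclusion

Feasibility of a CAD iterate does not certify that it is the projection. It does certify that its distance to the input is within 5% of optimal. The convergence theorem of [1] is unaffected, and we make no claim about how often the rule fails on the random test problems used there. The exact value of $\kappa$ remains open, as does the optimality of (3.2) when all the sets are half-spaces.

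## A Proofs

### A.1 The counterexample

*Proof of Theorem 1.* The input is a non-negative combination of the two normals active at $0$, so $x^*=0$. We have $l=(3,1)$ and $\omega=(\frac1{12},\frac13,\frac13)$. Write $x_k=(s_k,u_k)$, $t_k=3u_k-s_k$ and $\lambda_k=(\alpha_k,\beta_k,\gamma_k)$. By (2.2),
$$
\alpha_k=R-\frac{u_k}3,\qquad \beta_k-\gamma_k=\theta-\frac{10s_k+t_k}9. \tag{A.1}
$$
If $\alpha$ is not truncated in a step and $\beta-\gamma$ changes by $\Delta$, the new values are
$$
s'=s+\frac t{12}-\Delta,\qquad t'=\frac t6+\Delta. \tag{A.2}
$$

**First step.** We obtain $\beta_1=0$, $\gamma_1=(R-\theta-6)/3$ and
$$s_1=\frac R6+\frac{7\theta}{12}-2>0,\qquad t_1=\frac{4R}3+\frac\theta6+2>1.$$

**The stall.** Put $\sigma=s+3$. In a step without truncation, $\beta+\gamma$ falls by $2$ and $\Delta=2\sigma/3$. Hence $\sigma'=\sigma/3+t/12$ and $t'=2\sigma'$. As long as no truncation occurs after the first step, we have for $k\ge2$
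$$
\sigma_k=2^{2-k}\sigma_2,\qquad t_k=2\sigma_k,\qquad \sigma_2=\frac R6+\frac{5\theta}{24}+\frac12\le\frac R5,
$$
$$
\beta_k-\gamma_k=\theta+\frac{10-4\sigma_k}3,\qquad 2\gamma_k=\frac{R-4\theta-10+4\sigma_k}3-2k .
$$
The last expression decreases in $k$. Let $J$ be the largest index at which it is non-negative. Since $R-4\theta\ge R/2\ge60$, we have $J\ge8$ and $R<12J+32$. Therefore
$$0<\sigma_J\le\tfrac45(12J+32)2^{-J}\le\tfrac25.$$

These formulas are valid up to $k=J$. Indeed, $\alpha$ increases, and $\gamma$ is non-negative by the choice of $J$. The multiplier $\beta$ does not decrease when $s_k\ge0$. A step with $s_k<0$ gives $\sigma_{k+1}<3/2$, and so $\beta_{k+1}>\gamma_{k+1}\ge0$.

**Entering the interior.** In the next step $\gamma$ is truncated, so $0\le\gamma_J<1+\sigma_J/3$. The multiplier $\beta_J>2$ is not truncated. Thus $\Delta=\sigma_J/3-1+\gamma_J$, and (A.2) gives
$$
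s_{J+1}=\tfrac56\sigma_J-2-\gamma_J\in\big(-3,-\tfrac53\big],\qquad t_{J+1}=\tfrac23\sigma_J-1+\gamma_J\in\big(-1,\tfrac25\big).
$$
In the following step $\gamma$ remains zero. By (A.1), $\alpha_{J+1}>R$ and
$$\beta_{J+1}+s_{J+1}/3\ge-(7s_{J+1}+t_{J+1})/9>0,$$
so neither $\alpha$ nor $\beta$ is truncated. Hence
$$
t_{J+2}=\tfrac16t_{J+1}+\tfrac13s_{J+1}<0,\qquad s_{J+2}=\tfrac23s_{J+1}+\tfrac1{12}t_{J+1}\in(-3,-1).
$$
Thus $x_{J+2}$ is interior and $\|x_{J+2}-x\|>d$. The distances start at $0$ and converge to $d$, so they are not monotone.

For $\epsilon\in[0,1]$, the rule stops at some $k$ with $2\le k\le J+2$. If $k\le J$, then $2\sigma_k=t_k\le1$ and $s_k\le-5/2$. In every case $s_k<-1$. ∎

### A.2 Rows with inner products of one sign

*Proof of Proposition 1.* Rescale the rows so that $\omega_i=1$, and put $M=AA^T$. By Cauchy–Schwarz,
$$\|A^T\xi\|^2\le\sum_jl_j\sum_iA_{ij}^2\xi_i^2=\|\xi\|^2,$$
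so $M\preceq I$. With $r_k=Ax_k-b=r_0-M\lambda_k$, the iteration is $\lambda_{k+1}=[\lambda_k+r_k]_+$. Its fixed points satisfy the KKT conditions and therefore give $x^*$.

Suppose that the off-diagonal entries of $M$ are non-positive. Then $I-M$ is entrywise non-negative and the iteration preserves order. Since $\lambda_1\ge\lambda_0$, the multipliers are non-decreasing. If $r_k\le0$, then also $\lambda_{k+1}\le\lambda_k$, so $\lambda_k$ is a fixed point.

Now suppose that $M$ is entrywise non-negative. Its irreducible blocks evolve independently. It suffices to show that a block reaches a fixed point the first time its residual is non-positive. Restrict to one block, and call this time $k$. The case $k=0$ is immediate.

For $k\ge1$, let $q=[r_{k-1}]_+\ne0$. Then $\lambda_k-\lambda_{k-1}=q-q'$ for some $q'\ge0$, and
$$0\ge\langle q,r_k\rangle=q^T(I-M)q+q^TMq'.$$
Both terms are non-negative, so $Mq=q$. By irreducibility, every entry of $q$ is positive. Hence $\lambda_k-\lambda_{k-1}=r_{k-1}=q$ and $r_k=q-Mq=0$. ∎

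### A.3 Steering the output

*Proof of Theorem 2.* **A model instance.** Take unit vectors $\nu_1,\nu_2\in\mathbb R^n$ with $\langle\nu_1,\nu_2\rangle=-\frac12$, and use the coordinates $t=\langle\nu_1,\cdot\rangle$ and $s=\langle\nu_2,\cdot\rangle$. Run (2.2) on the constraints $t\le0$, $s\le0$, $-s\le2$, with input $52\nu_1$ and *prescribed* weights $(\frac12,\frac14,\frac14)$. Call the iterates $y_k$ and the multipliers $(\alpha,\beta,\gamma)$. Then
$$t=52-\alpha+\tfrac12(\beta-\gamma),\qquad s=-26+\tfrac12\alpha-(\beta-\gamma).$$
The first two steps give the multipliers $(26,0,6)$ and $(\frac{75}2,0,\frac{29}4)$, with $(t,s)=(23,-7)$ and $(\frac{87}8,0)$.

Put $\sigma=s+1$ and $j=k-2$. A step without truncation maps $(t,\sigma)$ to $(t/2+\sigma/4,\ \sigma/2+t/4)$. Until the next truncation,
$$
t+\sigma=\tfrac{95}8\big(\tfrac34\big)^j,\quad t-\sigma=\tfrac{79}8\big(\tfrac14\big)^j,\quad \beta+\gamma=\tfrac{29}4-\tfrac j2,\quad \beta-\gamma=\tfrac{4-4\sigma-2t}3.
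$$
These formulas give $t,\sigma>0$, and $s\ge0$ exactly when $j\le6$. So $\alpha$ increases, $\gamma$ decreases, and $\beta$ first increases and then decreases. Both $\beta$ and $\gamma$ are positive at $j=12$, so the formulas hold up to $k=14$. Two further steps give, to four decimals:

| $k$ | $t$ | $s$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|
| 14 | $0.1881$ | $-0.8119$ | $1.1036$ | $0.1464$ |
| 15 | $0.0658$ | $-0.7083$ | $0.9006$ | $0$ |
| 16 | $-0.0557$ | $-0.5148$ | $0.7235$ | $0$ |

Thus $y_0,\dots,y_{15}$ violate the first constraint, while the ball of radius $0.055$ about $y_{16}$ is feasible. Moreover, $\|y_{16}-y_0\|<53$.

**Transplanting the model.** We may assume that $y$ is interior to $C$. Choose a similarity of $\mathbb R^n$ that takes $y_0$ to $x$ and $y_{16}$ to $y$. After perturbing its orthogonal part, and moving $y$ slightly within the interior, we may assume that the images of $\nu_1,\nu_2$ have no zero coordinate. The model iteration commutes with similarities.

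Since $\operatorname{diam}C\le\|x-y\|/1000$ and $53/1000<0.055$, the three image half-spaces contain $C$. Append $2N$, $N$ and $N$ copies of them, with unit normals. Then $l_j=4N+O(1)$ for every $j$.

The total weights of the three groups tend to $(\frac12,\frac14,\frac14)$ as $N\to\infty$, while each original row has weight $O(1/N)$. The sum of the multipliers in a group follows (2.2) with the group's total weight. By induction on $k\le16$, the original multipliers tend to zero and $x_k$ tends to the image of $y_k$.

For large $N$, the points $x_0,\dots,x_{15}$ are infeasible, and $x_{16}\in C$ lies within $\delta$ of $y$. The rule returns $x_{16}$ for all sufficiently small $\epsilon\ge0$. ∎

### A.4 The universal bound

*Proof of Theorem 3.* Translate so that $x=0$. The case $k=0$ is trivial. For $k\ge1$, put
$$v_k=Bx_k-z_k,\qquad \mu_k=v_1+\dots+v_k,\qquad a_k=\|x_k\|,\qquad m_k=\langle\mu_k,v_k\rangle.$$
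The vectors $v_k$ are orthogonal to the range of $B$, and (2.1) gives $p_k=\mu_k-Bx_k$. Also $\langle p_k,z-z_k\rangle\le0$ for all $z\in K$.

Take $z=z_j$ and use $\langle x_k,x_j\rangle\le a_ka_j$. Then take $z=By$. This gives
$$
\langle\mu_k,v_k-v_j\rangle+a_k(a_k-a_j)\le0\qquad(j,k\ge1), \tag{A.3}
$$
$$
m_k+a_k^2\le\langle x_k,y\rangle\qquad(y\in C). \tag{A.4}
$$
By (A.4), inequality (3.1) follows once we show that $-m_k\le a_k^2/21$.

**Consecutive iterates.** Write $S_j=\|v_j\|^2$, $W_j=m_j+a_j^2/2$ and $\delta_j=a_j-a_{j-1}$. For $j\ge2$,
$$
W_j-W_{j-1}\ge S_j+\tfrac12\delta_j^2,\qquad S_{j-1}-S_j\ge2\delta_j^2. \tag{A.5}
$$
The first inequality is (A.3) with $(k,j)$ replaced by $(j-1,j)$. Adding (A.3) for the reversed pair gives $\langle v_j,v_{j-1}-v_j\rangle\ge\delta_j^2$, which implies the second.

**Summation.** Since $\|\mu_j\|^2-\|\mu_{j-1}\|^2=2m_j-S_j$, we have
$$\|\mu_k\|^2=\sum_{j=1}^k(2W_j-a_j^2-S_j).$$
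Summation by parts and (A.5) give
$$
2\sum_{j=1}^kW_j\le2kW_k-\sum_{j=2}^k(j-1)(2S_j+\delta_j^2),
$$
$$
\sum_{j=1}^k(2j-1)S_j=k^2S_k+\sum_{j=2}^k(j-1)^2(S_{j-1}-S_j)\ge k^2S_k+2\sum_{j=2}^k(j-1)^2\delta_j^2 .
$$
With $c_j=(j-1)(2j-1)$, these combine to give
$$
\|\mu_k\|^2+k^2S_k\le2km_k+ka_k^2-\sum_{j=1}^ka_j^2-\sum_{j=2}^kc_j\delta_j^2. \tag{A.6}
$$
Summing (A.3) over $1\le j\le k$ gives
$$
km_k-\|\mu_k\|^2\le a_k\sum_{j=1}^ka_j-ka_k^2. \tag{A.7}
$$
Add $\frac34$ times (A.7) to (A.6), and use $\frac14\|\mu_k\|^2+k^2S_k\ge-km_k$. Completing the square with $e_j=a_j-\frac38a_k$ yields
$$
-\tfrac94km_k\le\tfrac{25}{64}ka_k^2-H_k,\qquad H_k=\sum_{j=1}^ke_j^2+\sum_{j=2}^kc_j(e_j-e_{j-1})^2. \tag{A.8}
$$

**A Hardy-type inequality.** Let $h=\sqrt3-1$, so that $1-h^2/2=h$. We claim that $H_k\ge hk\,e_k^2$ for every real sequence $(e_j)$. This holds for $k=1$. By induction, and then minimising over $e_{k-1}$,
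$$
\begin{aligned}
H_k&\ge e_k^2+h(k-1)e_{k-1}^2+c_k(e_k-e_{k-1})^2\\
&\ge\Big(1+h(k-1)-\frac{h^2(k-1)}{2k-1+h}\Big)e_k^2\ \ge\ hk\,e_k^2 .
\end{aligned}
$$
In (A.8) we have $e_k=\frac58a_k$. Therefore
$$-m_k\le\tfrac{25}{144}(2-\sqrt3)\,a_k^2\le\tfrac1{21}a_k^2,$$
which proves (3.1).

**Consequences.** Put $g=\langle x_k,x^*\rangle$. Then $\frac{20}{21}a_k^2\le g\le a_kd$, so $a_k\le\frac{21}{20}d$. Since $\langle y,x^*\rangle\ge d^2$ on $C$, we also have $g\ge d^2-d\operatorname{dist}(x_k,C)$. Hence
$$\|x_k-x^*\|^2=a_k^2-2g+d^2\le d^2-\tfrac{19}{20}g\le\tfrac1{20}d^2+d\operatorname{dist}(x_k,C).$$
If $x_k\in C$ and $d>0$, then $\cos^2\phi=(g/a_k^2)(g/d^2)\ge\frac{20}{21}$. ∎

### A.5 The sharp bound

*Proof of Theorem 4.* **The inequality.** Keep the notation of Appendix A.4. Taking $y=x^*$ in (A.4) gives $W_k\le a_kd-a_k^2/2\le d^2/2$. By (A.5) and $W_1=S_1+a_1^2/2$,
$$-m_k\le\sum_{j\le k}\|v_j\|\|v_k\|\le\sum_{j\le k}S_j\le W_k-\tfrac12a_1^2.$$
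Hence $a_k^2=2W_k-2m_k\le4W_k-a_1^2\le2d^2-a_1^2$, which is (3.2).

**Realising a sequence.** Suppose that $a_1,\dots,a_T>0$ and $v_1,\dots,v_T\in\mathbb R^2$ satisfy (A.3), where $\mu_k=v_1+\dots+v_k$. Suppose also that some $D\in(0,a_T)$ satisfies
$$
a_k^2+\langle\mu_k,v_k\rangle\le a_kD\qquad(1\le k\le T). \tag{A.9}
$$
Let $C_1\subset\mathbb R\times\mathbb R^2$ be the convex hull of the points $(a_k,v_k)$, $(D,0)$ and $(a_T,0)$. Let $C_2$ be its image under $(a,v)\mapsto(a,-v)$. Our assumptions say that $-(a_k,\mu_k)$ is an outward normal to $C_1$ at $(a_k,v_k)$. Therefore
$$P_{C_1}(0,-\mu_{k-1})=(a_k,v_k),\qquad P_{C_2}(0,\mu_{k-1})=(a_k,-v_k).$$
All $l_j$ equal $2$, so the rescaling is uniform and may be ignored. By induction, CAD with input $0$ has iterates $x_k=(a_k,0)$ and corrections $(-a_k,\mp\mu_k)$. Moreover, $x_T\in C$ and $d\le D$.

It remains to find such data, constant over the last $L$ steps, with
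$$a_T^2-D^2\ge(1-\eta)(D^2-a_1^2).$$
The required strict positivity then follows from (3.2) and $a_T>d$.

**A spiral.** For an integer $q\ge3$, put $\rho=\cos^2(\pi/q)$ and
$$w_i=\rho^i\big(\cos(i\pi/q),\sin(i\pi/q)\big),\qquad 0\le i\le q.$$
The lengths $\|w_i\|$ decrease strictly, and
$$b_i:=\langle w_i-w_{i+1},w_{i+1}\rangle=\rho^{2i+1}\big(\cos(\pi/q)-\rho\big)>0.$$
Set $\ell_q=L$. Choose positive integers $\ell_{q-1},\dots,\ell_1$, in this order, so that $b_i\ell_{i+1}>2\sum_{j\ge i+2}\ell_j$. The integer $\ell_0$ will be large.

Let $\hat v_1,\dots,\hat v_T$ consist of $\ell_0$ copies of $w_0$, then $\ell_1$ copies of $w_1$, and so on. Block $i$ occupies the steps $T_i<k\le T_{i+1}$, where $T_i=\sum_{j<i}\ell_j$. Let $\hat\mu_k$ and $\hat W_k$ be the partial sums of $\hat v_j$ and $\|\hat v_j\|^2$. Define
$$f_i=\hat W_{T_i}-\langle\hat\mu_{T_i},w_i\rangle,\qquad G_i(k)=f_i+\langle\hat\mu_k,w_i\rangle-\hat W_k .$$
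Then $G_i(T_i)=0$, and the increment of $G_i$ at step $k$ is $\langle w_i-\hat v_k,\hat v_k\rangle$. This increment is negative before block $i$, zero in block $i$, equal to $b_i$ in block $i+1$, and at least $-2$ afterwards. Thus $G_i(k)=0$ for $T_i\le k\le T_{i+1}$, and $G_i(k)>0$ for all other $k$.

Replace $f_i$ by $f_i+i\zeta$, with $\zeta\in(0,1/q)$ small enough to preserve the strict inequalities. This breaks the ties at the ends of the blocks. Put $f_*=\hat W_T+1$ and $w_*=0$. For every step $k$ in block $i$, we now have
$$
f_i+\langle\hat\mu_k,w_i\rangle<f_j+\langle\hat\mu_k,w_j\rangle\qquad\text{for all }j\in\{0,\dots,q,*\}\setminus\{i\}. \tag{A.10}
$$

**Scaling.** For $\tau>0$, set $a_k=1+\tau f_i$ and $v_k=\sqrt\tau\,w_i$ in block $i$, and set $D=1+\tau f_*$. Within a block, (A.3) holds with equality. The remaining instances of (A.3), and (A.9), follow from (A.10) for small $\tau$, because the additional terms are $O(\tau^2)$.

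We have $f_0=0$ and $w_q=-\rho^qw_0$. As $\ell_0\to\infty$,
$$f_*=\ell_0+O(1),\qquad f_q=(1+\rho^q)\ell_0+O(1).$$
In particular, $a_T>D$ for large $\ell_0$. The ratio $(a_T^2-D^2)/(D^2-a_1^2)$ tends to $(f_q-f_*)/f_*$ as $\tau\to0$, and this tends to $\rho^q$ as $\ell_0\to\infty$. Finally, $\rho^q=\cos^{2q}(\pi/q)\to1$ as $q\to\infty$. Choosing $q$, then $\ell_0$, then $\zeta$ and $\tau$ completes the proof. ∎
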